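\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\Tr{{\sf Tr}\,}
\def\hth{\hat{\theta}}
\def\he{\hat{e}}
\def\bbeta{\bar{\beta}}
\def\cX{{\cal X}}
\def\cF{{\cal F}}
\def\cR{{\cal R}}
\def\d{{\rm d}}
\def\ind{{\mathbb I}}
\def\ropt{r^{\rm opt}}
\newcommand\norm[1]{\lVert{#1}\rVert}

\begin{document}

\title{Linear Bandits in High Dimension with a Finite Catalogue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deshpande and Montanari showed that a linear bandit in dimension $p$ can earn
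a cumulative reward of order $t^{3/2}p^{-1/2}$ in $t\lesssim p$ steps. Their
hypothesis on the arms requires a catalogue of size exponential in $p$, and
their finite example is a cloud of $8^p$ random points.

We determine the optimal reward on a random cloud of any size $M$, up to
absolute constants and at every noise level. The order $t^{3/2}p^{-1/2}$ is
out of reach at every large horizon unless $M=e^{\Omega(p)}$. For
subexponential $M$ we find the exact first order asymptotics, and a three
phase policy that attains it. When $M=p^{\alpha}$, the item features are
asymptotically useless as long as $t=o(p)$. A nearly best item can be found
exactly when $t/p$ reaches $(\alpha-1)(\Delta+1/\alpha)$, with $\Delta$ the
noise-to-signal ratio. At that point a fraction $1/\alpha$ of the variance of
the user's profile is still unexplained.
\end{abstract}

\section{Introduction}

A recommendation system has few interactions in which to learn about a new
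user, and only the items of its catalogue to learn with. Each rating can be
put to two uses:
\begin{description}
\item[Generalization] The rating says a little about every other item, through
the features that the items share.
\item[Memory] The rating says a lot about the item that was rated. If the user
liked it, it can be offered again.
\end{description}
With a continuum of items, the first use dominates. With a handful of
unrelated items, only the second is available. This paper determines the
balance for the catalogues in between.

We use the model of Deshpande and Montanari \cite{DM13}. The catalogue is a
known set $\cX=\{a_1,\dots,a_M\}$ of vectors in the unit ball of $\reals^p$,
also called arms. The user is an unknown vector
$\theta\sim\normal(0,\id_p/p)$. At step $\ell$ the system plays an arm
$x_\ell=a_{i(\ell)}$ and observes
\begin{align*}
y_\ell=\<x_\ell,\theta\>+z_\ell\,,\qquad z_\ell\sim\normal(0,\Delta/p)\,,
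\end{align*}
with independent noise. A policy chooses $i(\ell)$ from the catalogue, the
past observations and a private random seed. It may know the horizon and may
repeat items. The best cumulative reward, and the best reward at the single
step $t$, are
\begin{align*}
R^*_t=\sup\sum_{\ell=1}^t\E\<x_\ell,\theta\>\,,\qquad
r^*_t=\sup\E\<x_t,\theta\>\,.
\end{align*}
The suprema are over policies, with the catalogue held fixed. An oracle that
knows $\theta$ earns $\ropt=\E\max_i\<a_i,\theta\>$ per step.

The main theorem of \cite{DM13} states that, for fixed $\Delta>0$, $R^*_t$ is
of order $t^{3/2}p^{-1/2}$ in the data poor regime $t\le p\Delta$. Its
achievability part assumes, among other things, that
$\max_i\<a_i,\theta\>\ge\kappa\norm{\theta}$ for every $\theta$. Since
$\ropt\le\sqrt{2\log M/p}$, this forces $\log M\gtrsim\kappa^2p$. The finite
example given there is a \emph{uniform cloud}, that is, $M$ independent uniform
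points of the ball, with $M=8^p$. In dimension $p=30$, used in the experiments
of that paper, this is about $10^{27}$ items. Three questions follow:
\begin{enumerate}
\item \emph{Size.} Is an exponentially large cloud needed for the reward
$t^{3/2}p^{-1/2}$, or only for the proof?
\item \emph{Optimal reward.} What is $R^*_t$ on a smaller cloud, and which
policy attains it?
\item \emph{Time to a good item.} How many ratings are needed before
$r^*_t\approx\ropt$?
\end{enumerate}
We show that the exponential size is necessary, and answer the other two
questions with exact constants. The main work is in the upper bounds. A policy
sees the whole catalogue and can select items for their chance correlations
with other items. The unplayed items are therefore not independent of its
estimate of $\theta$.

Section \ref{sec:Results} states the results and Section \ref{sec:Rel} places
them in the literature. Section \ref{sec:Assm} discusses the geometry of the
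cloud, and Section \ref{sec:Eval} evaluates the limit in special cases.
Sections \ref{sec:Proof1} and \ref{sec:Proof2} prove the two theorems.

\section{Main results}\label{sec:Results}

Logarithms are natural, $c,C$ are positive absolute constants, and
\begin{align*}
L=\log M\,,\qquad N=\min(t,M)\,,\qquad \tau=\frac{t}{1+\Delta}\,.
\end{align*}
The noiseless case $\Delta=0$ is allowed throughout. We write $\E_{\cX}$ for
the average over a random catalogue.

The upper bounds rest on a deterministic property, which says that no subspace
of low dimension captures much of a large set of items.
\begin{assumption}\label{assm:1}
There is $\beta\ge0$ such that, for every nonempty $A\subseteq[M]$, every
integer $d\ge1$, and every matrix $0\preceq P\preceq\id_p$ with $\Tr P\le d$,
\begin{align*}
\Big(\frac{1}{|A|}\sum_{i\in A}a_i^\sT Pa_i\Big)^{1/2}
\le\sqrt{\frac{d}{|A|}}+\sqrt{\frac dp}+\beta\,.
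\end{align*}
\end{assumption}
A uniform cloud satisfies this with $\beta\approx\sqrt{2L/p}$, see Section
\ref{sec:Assm}. Our first result is not asymptotic.

\begin{theorem}\label{thm:order}
Let $p,M\ge2$ and $\Delta\ge0$. If the catalogue satisfies Assumption
\ref{assm:1}, then for every $t\ge1$
\begin{align}\label{eq:det}
\frac{R^*_t}{t}\le r^*_t\le\frac{1}{\sqrt p}
\Big\{4\big(\beta+p^{-1/2}\big)\sqrt\tau+\sqrt{2\log(1+\tau)}+5\Big\}\,.
\end{align}
For a uniform cloud and $2\le t\le p(1+\Delta)$, we have
$c\,U_t\le\E_{\cX}R^*_t\le C\,U_t$, where
\begin{align*}
U_t=\frac{t}{\sqrt p}\left\{\sqrt{\log\big(1+\min(\tau,M)\big)}
+\sqrt{\tau\,\min\Big(1,\frac{\log M}{p}\Big)}\right\}.
\end{align*}
\end{theorem}

In particular, suppose that $\E_{\cX}R^*_t\ge\eps\,t\sqrt{\tau/p}$ at a single
horizon with $\tau_0(\eps)\le\tau\le p$, for a large enough $\tau_0(\eps)$.
Then $M\ge e^{c\eps^2p}$. So in the cloud size $8^p$ of \cite{DM13}, only the
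base of the exponential can be improved, whatever the policy.

To state the exact asymptotics, define
\begin{align}\label{eq:q}
q(\delta)=\frac12\Big(1+\Delta+\delta-\sqrt{(1+\Delta+\delta)^2-4\delta}\Big)\,,
\qquad q_n=q(n/p)\,.
\end{align}
This is the fraction of the variance of $\theta$ explained by the ratings of
$n$ distinct items. For $\Delta>0$ it is the root in $[0,1]$ of
$q=\delta(1-q)/(\Delta+1-q)$. For $\Delta=0$ it equals $\min(\delta,1)$. Next
set
\begin{align}
\Phi(q)&=\sqrt{2q\log(M/N)}\,,\nonumber\\
\Psi(q)&=\max_{k\in[1,N]}\Big\{\sqrt{2q\log(M/k)}+\sqrt{2(1-q)\log k}\Big\}\,,
\label{eq:Psi}\\
\cR_t&=\max_{0\le n\le t}\Big\{\sum_{j=0}^{n-1}\Phi(q_j)+(t-n)\Psi(q_n)\Big\}\,.
\label{eq:cR}
\end{align}
The objective in \eqref{eq:Psi} is concave in $\log k$, with unconstrained
maximum at $k=M^{1-q}$. Hence, with $q_c=1-(\log N)/L$,
\begin{align}\label{eq:Psi2}
\Psi(q)=\begin{cases}
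\Phi(q)+\sqrt{2(1-q)\log N}&\text{if }q\le q_c\,,\\
\sqrt{2L}&\text{if }q\ge q_c\,.
\end{cases}
\end{align}

The matching policy is {\sc ShortList}, given in Algorithm \ref{alg:sl}. There
$\hth_\ell$ is the posterior mean after $\ell$ observations, and
$\he_\ell=\hth_\ell/\norm{\hth_\ell}$ (a fixed unit vector if $\hth_\ell=0$).
The parameters are chosen in Section \ref{sec:lower2}.

\begin{algorithm}
\caption{{\sc ShortList} with horizon $t$ and parameters $n,k,m$}\label{alg:sl}
\begin{algorithmic}[1]
\State Without looking at the features, form $n$ groups of
$\lfloor M/2t\rfloor$ items and $k$ further groups of $\lfloor M/2k\rfloor$
items, all disjoint.
\State \emph{Learn:} for $\ell=1,\dots,n$, play the item of group $\ell$ that
maximizes $\<a_i,\he_{\ell-1}\>$.
\State \emph{Try:} from each of the $k$ further groups, take as finalist the
item that maximizes $\<a_i,\he_n\>$. Play each finalist $m$ times.
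\State \emph{Commit:} play the finalist with the best average rating until
time $t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Fix $\Delta\ge0$, and let $p,M,t\to\infty$ with $\log M=o(p)$. For a uniform
cloud,
\begin{align*}
\frac{\sqrt p\,R^*_t}{\cR_t}\to1\,,\qquad
\frac{\sqrt p\,r^*_t}{\Psi(q_t)}\to1
\end{align*}
in probability. Each limit is attained by {\sc ShortList} with suitable
parameters.
\end{theorem}

\begin{corollary}\label{cor:1}
In the setting of Theorem \ref{thm:exact}, the following hold in probability.
\begin{enumerate}
\item If $t=o(p)$, then
\begin{align*}
R^*_t\sim\frac{1}{\sqrt p}\int_0^t
\sqrt{2\log N+\frac{2s\log M}{p(1+\Delta)}}\;\d s\,.
\end{align*}
\item If $t\log M=o(p\log N)$, a policy that ignores the features is
asymptotically optimal. This includes every case with $M\le p^{O(1)}$ and
$t=o(p)$.
\item If $M=p^{\alpha+o(1)}$ with $\alpha>1$, and $t/p\to\delta\in(0,\infty)$,
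then $r^*_t/\ropt\to1$ if and only if
\begin{align*}
\delta\ge\delta_c\equiv(\alpha-1)\Big(\Delta+\frac1\alpha\Big)\,.
\end{align*}
For $\delta<\delta_c$ the limit is
$\sqrt{q(\delta)(1-1/\alpha)}+\sqrt{(1-q(\delta))/\alpha}$.
\end{enumerate}
\end{corollary}

The noiseless case explains these formulas. Measure rewards in units of
$p^{-1/2}$. After $n<p$ distinct items have been rated, the value of a typical
other item has a known part of variance $q=n/p$ and an unknown part of variance
$1-q$. The $k$ items with the best known part have known part about
$\sqrt{2q\log(M/k)}$. Trying them all adds $\sqrt{2(1-q)\log k}$. Since $k$
enters through its logarithm, a vanishing fraction of the horizon suffices for
the trials, and we obtain $\Psi$.

Repeating one item teaches nothing more about the others. To increase $q$ the
system has to play about $t$ distinct items, and these earn only $\Phi$. The
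maximum in \eqref{eq:cR} selects the time to stop learning.

Theorem \ref{thm:exact} is a first order statement whose error terms can decay
logarithmically. For $\log M\asymp p$ we determine the reward only up to
constants.

\section{Related work}\label{sec:Rel}

The closest work is \cite{DM13}. Its upper bound, combined with the oracle
bound, gives $R^*_t\lesssim tp^{-1/2}\min(\sqrt t,\sqrt L)$ for fixed $\Delta$.
We know of no better earlier bound for the cloud. At $t=L=\sqrt p$, Theorem
\ref{thm:order} improves it by a factor $p^{1/4}/\sqrt{\log p}$.

The classical regret bounds \cite{RT10,AYPS11} concern long horizons. For $M$
fixed arms they have order $\sqrt{\Delta tL}$ in our scaling, up to logarithms
\cite[Chapter 22]{LS20}. This is below the total oracle reward only when
$t\gtrsim p\Delta$. Later work on short horizons has assumed sparsity
\cite{HLW20}, or has bounded the initial regret from below for arm sets that
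contain a sphere \cite{ZDV26}. The worst case benefit of adaptivity in finding
a good arm is studied in \cite{MXJ26}.

Two papers each capture one of our two mechanisms. W\"uthrich, Sch\"olkopf and
Krause \cite{WSK21} show that $t$ evaluations of a Gaussian process on $M$
points find a fraction about $\sqrt{\log t/\log M}$ of its expected maximum.
This corresponds to $\Psi(0)$. Singhvi, Zou and Bhattacharjee \cite{SZB26}
solve the regime $t\asymp p$ when a fixed number of \emph{fresh} arms is drawn
at each step. There every policy learns at the same rate and the greedy policy
is optimal to first order. Proposition \ref{prop:trace} below is a counterpart
of their learning curve for a fixed catalogue. In our setting items can be
repeated, so the rate of learning depends on the policy.

Several ingredients are borrowed. Equation \eqref{eq:q} comes from the
Marchenko--Pastur law \cite{MP67}, and is the Tse--Hanly equation of multiuser
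detection \cite{TH99}. The function $\Psi$ is the ground state energy of a two
level generalized random energy model \cite{Der85,CCP87}. Retrieving candidates
before ranking them is common practice \cite{CAS16}, and restricting attention
to a subset of arms is standard in many-armed bandits \cite{BHJK20}. Our
contribution is the proof that no adaptive policy improves on the combination.

\section{On Assumption \ref{assm:1}}\label{sec:Assm}

Write $\bbeta=\beta+p^{-1/2}$. For $d=1$, Assumption \ref{assm:1} gives
\begin{align}\label{eq:rankone}
\Big(\sum_{i\in A}\<a_i,w\>^2\Big)^{1/2}\le\big(1+\bbeta\sqrt{|A|}\big)\norm{w}
\qquad\text{for all }w\in\reals^p,\ A\subseteq[M]\,.
\end{align}
This is a one-sided restricted isometry condition, as in \cite{CT05}. It is all
that \eqref{eq:det} needs.

Some condition beyond cardinality is necessary. Let $d=\lfloor t/2\rfloor\le p$.
Take as catalogue the first $d$ coordinate vectors, together with the $2^d$
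unit vectors having entries $\pm d^{-1/2}$ on these coordinates. Rating the
coordinates and then playing the vector of observed signs earns
$\sqrt{2d/(\pi p(1+\Delta))}$ per step. So a \emph{designed} catalogue of about
$2^{t/2}$ items achieves the order $t^{3/2}p^{-1/2}$. By Theorem
\ref{thm:order}, a cloud of this size does not when $1\ll t\ll p$.

We use three facts about clouds, proved in Appendix \ref{app:Arms}.

\begin{proposition}\label{prop:cloud}
For $\eta\in(0,1]$, a uniform cloud satisfies Assumption \ref{assm:1} with
$\beta=\sqrt{2\log(M/\eta)/p}$, with probability at least $1-3\eta$.
\end{proposition}

The second fact says that, in a subexponential cloud, no choice of items is
more informative than a random one. For $S\succeq0$ let
$P(S)=S(\Delta\id_p+S)^{-1}$. If $\Delta=0$, this is read as the projection on
the range of $S$.

\begin{proposition}\label{prop:trace}
In the setting of Theorem \ref{thm:exact}, let $t=O(p)$ and fix an integer
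$K\ge1$. With probability tending to one, uniformly over integers
$0\le n_i\le K$ with $n=\sum_in_i\le t$,
\begin{align*}
\Tr P\Big(\sum_{i=1}^Mn_ia_ia_i^\sT\Big)\le p\,q_n+o(t)\,.
\end{align*}
Equality holds, up to $o(t)$, when all $n_i\le1$.
\end{proposition}

Finally, let $Z_{d,k}$ be the largest first coordinate among $k$ independent
uniform points on the unit sphere of $\reals^d$. A uniform point of the ball of
$\reals^p$ is the projection of a uniform point on the sphere of
$\reals^{p+2}$. Thus $\max_{i\le k}\<a_i,e\>$ has the law of $Z_{p+2,k}$ for
any fixed unit vector $e$.

\begin{lemma}\label{lem:max}
For $d\ge2$ and $k\ge1$,
\begin{align*}
\big\|\sqrt d\,Z_{d,k}-\sqrt{2\log k}\big\|_{L^2}\le C\Big(1+\frac{\log k}{\sqrt d}\Big)\,,
\qquad
\E Z_{d,k}\ge c\sqrt{\min\Big(1,\frac{\log k}{d}\Big)}\,.
\end{align*}
\end{lemma}

\section{Explicit evaluations}\label{sec:Eval}

Here we deduce Corollary \ref{cor:1} from Theorem \ref{thm:exact}.

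Let $t=o(p)$, and put ${\sf a}=\sqrt{2\tau L/p}$ and ${\sf b}=\sqrt{2\log N}$.
Then $q_n\sim n/(p(1+\Delta))$ uniformly for $1\le n\le t$. For $n=w^2t$, up to
errors $o({\sf a}+{\sf b})$, we have $\Phi(q_n)={\sf a}w$ and
$\Psi(q_n)={\sf a}w+{\sf b}$. Therefore
\begin{align*}
\frac{\cR_t}{t}\sim\max_{0\le w\le1}
\Big\{\frac23{\sf a}w^3+(1-w^2)({\sf a}w+{\sf b})\Big\}
=\frac{2}{3}\,\frac{({\sf a}^2+{\sf b}^2)^{3/2}-{\sf b}^3}{{\sf a}^2}\,,
\end{align*}
with the maximum at $w=(\sqrt{{\sf a}^2+{\sf b}^2}-{\sf b})/{\sf a}$. The right
side equals $\int_0^1\sqrt{{\sf b}^2+{\sf a}^2s}\,\d s$, which proves part 1.

In part 2 we have $t=o(p)$ and ${\sf a}=o({\sf b})$, so
$R^*_t\sim t\sqrt{2\log N/p}$. Put $m=\lceil\log N\rceil$. Play each of the
first $\lceil N/m^2\rceil$ items $m$ times, which takes $o(t)$ steps, and
commit to the best average. By Lemma \ref{lem:max} the best of these items has
value $(1+o(1))\sqrt{2\log N/p}$ in $L^1$. The largest error of the averages
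has mean $O(p^{-1/2})$, so this policy is asymptotically optimal. If
$M\le p^{O(1)}$ and $t=o(p)$, then either $t\le\sqrt p$ and $tL=o(p)$, or
$t>\sqrt p$ and $L=O(\log N)$. In both cases the condition of part 2 holds.

For part 3, Lemma \ref{lem:max} gives $\ropt\sim\sqrt{2L/p}$. Also
$q_c\to1-1/\alpha$, and $q(\delta)\ge1-1/\alpha$ exactly when
$\delta\ge\delta_c$. Now apply \eqref{eq:Psi2}.

\section{Proof of Theorem \ref{thm:order}}\label{sec:Proof1}

From now on we multiply $\theta$, the observations and all rewards by
$\sqrt p$. Thus $\theta\sim\normal(0,\id_p)$ and the noise has variance
$\Delta$.

Fix a catalogue and a policy. After $\ell$ observations the posterior is
$\normal(\hth_\ell,\Sigma_\ell)$, where $\Sigma_\ell=\id_p-P_\ell$,
$P_\ell=P(S_\ell)$ and $S_\ell=\sum_{j\le\ell}x_jx_j^\sT$. Gaussian
conditioning gives
\begin{align*}
\hth_\ell=\hth_{\ell-1}+g_\ell v_\ell\,,\qquad
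P_\ell=P_{\ell-1}+v_\ell v_\ell^\sT\,,\qquad
v_\ell=\frac{\Sigma_{\ell-1}x_\ell}{\sqrt{\Delta+x_\ell^\sT\Sigma_{\ell-1}x_\ell}}\,.
\end{align*}
The normalized innovations $g_\ell$ are i.i.d.\ standard normal and independent
of the seed. If the denominator vanishes, we set $v_\ell=0$ and draw $g_\ell$
independently.

We interpolate to continuous time. Using independent Brownian bridges,
construct a Brownian motion $B$ with $B_\ell-B_{\ell-1}=g_\ell$. Let
$(\cF_u)_{u\in[0,t]}$ be the filtration generated by $B$ and the seed. Then
$x_\ell$ and $v_\ell$ are $\cF_{\ell-1}$-measurable. Writing
$v(u)=v_{\lceil u\rceil}$, set
\begin{align*}
\hth_u=\int_0^uv(s)\,\d B_s\,,\qquad P_u=\int_0^uv(s)v(s)^\sT\d s\,.
\end{align*}
The matrix $S_t$ has at most $t$ nonzero eigenvalues, with sum at most $t$. By
concavity of $s\mapsto s/(\Delta+s)$, we get $\Tr P_t\le\tau$. Thus
\begin{align}\label{eq:P}
0\preceq P_u\preceq\id_p\,,\qquad\Tr P_u\le\tau\,,\qquad\norm{v(u)}\le1\,.
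\end{align}

The predicted value $\mu_i(u)=\<a_i,\hth_u\>$ of item $i$ is a continuous
martingale, with quadratic variation $V_i(u)=a_i^\sT P_ua_i\le1$. The reward at
step $\ell$ is $\E\mu_{i(\ell)}(\ell-1)$. Since $\E\norm{\hth_u}^2\le\tau$, and
since the maximum of $M$ centered normals of variance at most one has mean at
most $\sqrt{2L}$,
\begin{align}\label{eq:trivial}
|\E\<x_\ell,\theta\>|\le\min\big(\sqrt\tau,\sqrt{2L}\big)\qquad\text{for }\ell\le t\,.
\end{align}

We also recall the exponential inequality \cite[Chapter IV]{RY99}. If $X$ is a
continuous martingale on $[0,t]$ with $X_0=0$ and quadratic variation at most
$s$, then for $\lambda>0$ and $b\in\reals$,
\begin{align}\label{eq:exp}
\E e^{\lambda X_t}\le e^{\lambda^2s/2}\,,\qquad
\P\big(\sup_uX_u\ge b\big)\le e^{-\lambda b+\lambda^2s/2}\,.
\end{align}

\subsection{Upper bound on reward}

A policy can repeat an earlier choice, so $r^*_\ell$ is nondecreasing and
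$R^*_t\le tr^*_t$. Let $\rho_u=\sup_{s\le u}\norm{\hth_s}$. Doob's inequality
gives $\E\rho_t^2\le4\tau$. We compare each item with the moving level
$\bbeta\rho_u$, by setting
\begin{align*}
\nu_i(u)=\mu_i(u)-\bbeta\rho_u\,,\qquad\nu^*_i=\sup_{u\le t}\nu_i(u)\,.
\end{align*}
The next lemma says that, above this level, the catalogue behaves as if it had
only $D$ items.

\begin{lemma}\label{lem:front}
Assume \eqref{eq:rankone}, and let $D=\tau(1+2\bbeta\sqrt\tau)^2$. For every
policy and every $b\ge0$,
\begin{align*}
\sum_{i=1}^M\E(\nu^*_i-2-b)_+\le2De^{-b^2/2}\,.
\end{align*}
\end{lemma}

Take $b=\sqrt{2\log(1+D)}$. The reward at step $t$ is at most
\begin{align*}
\bbeta\,\E\rho_t+\E\max_i\nu^*_i\le2\bbeta\sqrt\tau+4+b\,.
\end{align*}
Moreover,
\begin{align*}
b\le\sqrt{2\log(1+\tau)}+2\sqrt{\log(1+2\bbeta\sqrt\tau)}
\le\sqrt{2\log(1+\tau)}+1+2\bbeta\sqrt\tau\,.
\end{align*}
This proves \eqref{eq:det}.

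For a cloud, let $\beta$ be the smallest constant in Assumption \ref{assm:1}.
Integrating the tail bound of Proposition \ref{prop:cloud} gives
$\E_{\cX}\beta^2\le2(L+3)/p$. Averaging \eqref{eq:det} then gives the claimed
upper bound if $1\le\tau\le M$ and $L\le p$. If $\tau<1$, or $\tau>M$, or
$L>p$, it follows from \eqref{eq:trivial}.

\subsection{Lower bound on reward}

In this subsection expectations include the cloud. Let
$m=\lceil C_0(1+\Delta)\rceil$, where $C_0\ge1$ is a large absolute constant.

Suppose first that $t<4m$. Then $\tau$ is bounded, and it suffices to earn
$c\sqrt\tau$ per step during half of the steps. Play $a_1$ for
$n=\lfloor t/2\rfloor$ steps. Then keep it if $\mu_1(n)>0$, and otherwise
switch to $a_2$. The arm $a_2$ is centered and independent of $\theta$ and the
data, so each later step earns $\E\mu_1(n)_+$. Given $a_1$, the variable
$\mu_1(n)$ is centered normal with variance
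\begin{align*}
\frac{n\norm{a_1}^4}{\Delta+n\norm{a_1}^2}\ge c\,\tau\norm{a_1}^4\,.
\end{align*}
Since $\E\norm{a_1}^2\ge1/2$, the claim follows.

Now let $t\ge4m$ and $k=\min(M,\lfloor t/2m\rfloor)$. Then $2\le k\le p$ and
$\log k\ge c\log(1+\min(\tau,M))$. Play each of $a_1,\dots,a_k$ exactly $m$
times. This earns zero and uses at most $t/2$ steps. We give two ways to choose
an item for the remaining steps, one for each term of $U_t$.

The first is to take the best average rating. By Lemma \ref{lem:max},
\begin{align*}
\E\max_{i\le k}\<a_i,\theta\>=\E\norm\theta\;\E Z_{p+2,k}\ge c_1\sqrt{\log k}\,,
\end{align*}
with $c_1$ absolute and independent of $C_0$. The averages have noise variance
at most $1/C_0$. Selecting by them loses at most $2\sqrt{2\log(2k)/C_0}$ in
expectation, which is at most $(c_1/2)\sqrt{\log k}$ for $C_0$ large. This gives
the first term. If $M<2k$ it gives the second as well, because then
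$\tau L/p\le L\le2\log k$.

If $M\ge2k$, then $k\ge c\tau$. Take the unplayed item with the best predicted
value. The unplayed items are independent of the posterior mean $\hth$, so this
earns
\begin{align*}
\E\norm{\hth}\;\E Z_{p+2,M-k}\ge c\,\E\norm{\hth}\sqrt{\min(1,L/p)}\,.
\end{align*}
Let $S=\sum_{i\le k}a_ia_i^\sT$. Given the cloud, $\hth\sim\normal(0,P(mS))$,
and $P(mS)\succeq S(\id_p+S)^{-1}$. We have $k/2\le\E\Tr S\le k$ and
$\E\Tr S^2\le k+k^2/p\le2k$. By Cauchy--Schwarz,
\begin{align*}
\E\norm{\hth}^2\ge\frac{(\E\Tr S)^2}{\E\Tr(S+S^2)}\ge\frac{k}{12}\,.
\end{align*}
Also $\E\norm{\hth}^4\le3k^2$. H\"older's inequality gives
$\E\norm{\hth}\ge(\E\norm{\hth}^2)^{3/2}(\E\norm{\hth}^4)^{-1/2}\ge c\sqrt k$.
This yields the second term.

\subsection{Proof of Lemma \ref{lem:front}}

We use \eqref{eq:rankone} twice: to show that few items are above the level at
any one time, and to show that these items move slowly.

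Let $A_u=\{i:\nu_i(u)>1\}$. Applying \eqref{eq:rankone} with $w=\hth_u$ gives
\begin{align*}
(1+\bbeta\rho_u)\sqrt{|A_u|}\le\big(1+\bbeta\sqrt{|A_u|}\big)\rho_u\,,
\end{align*}
that is, $\sqrt{|A_u|}\le\rho_u$. Applying it with $w=v(u)$ now gives
\begin{align}\label{eq:slow}
\sum_{i\in A_u}\<a_i,v(u)\>^2\le(1+\bbeta\rho_t)^2\norm{v(u)}^2\,.
\end{align}

Let $T_i$ be the first time that $\nu_i$ reaches $2$, with $T_i=\infty$ if it
never does. Let $\phi(x)=(x-1)_+^2$. Since $\phi'$ is Lipschitz, It\^o's
formula holds with $\phi''(x)=2\,\ind(x>1)$. Up to time $T_i$ we have
$0\le\phi'(\nu_i)\le2$, so the stochastic integral has mean zero. The integral
against $-\bbeta\,\d\rho_u$ is nonpositive. Hence
\begin{align*}
\P(T_i\le t)\le\E\,\phi\big(\nu_i(T_i\wedge t)\big)
\le\E\int_0^t\ind(i\in A_u)\<a_i,v(u)\>^2\,\d u\,.
\end{align*}
Sum over $i$, and use \eqref{eq:slow} with $\int_0^t\norm{v(u)}^2\d u\le\tau$:
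\begin{align*}
\sum_i\P(T_i\le t)\le\tau\,\E(1+\bbeta\rho_t)^2\le D\,.
\end{align*}

For $u\ge T_i$ we have $\nu_i(u)-2\le\mu_i(u)-\mu_i(T_i)$. Given $\cF_{T_i}$,
the right side is a martingale with quadratic variation at most one. By
\eqref{eq:exp}, $\sum_i\P(\nu^*_i>2+s)\le De^{-s^2/2}$ for all $s\ge0$.
Integrating over $s\ge b$ proves the lemma.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:Proof2}

We may pass to subsequences freely. We assume $t=O(p)$, except at the end of
Section \ref{sec:lower2}, where $t/p\to\infty$ is treated. Put
\begin{align*}
H=\sqrt{\log N}+\sqrt{tL/p}\,,\qquad Q_u=\frac1p\Tr P_u\le\min(1,t/p)\,.
\end{align*}
Note that $H\to\infty$. By \eqref{eq:Psi} and \eqref{eq:Psi2}, the functions
$\Phi\le\Psi$ are nondecreasing, and
\begin{gather}
\max\big(\sqrt{2qL},\sqrt{2\log N}\big)\le\Psi(q)\le\sqrt{2qL}+\sqrt{2\log N}\,,
\label{eq:size}\\
\max\big\{\Phi(q')-\Phi(q),\,\Psi(q')-\Psi(q)\big\}\le\sqrt{2L(q'-q)}
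\qquad\text{for }q\le q'\,.\label{eq:mod}
\end{gather}
The function $q(\delta)$ is nondecreasing and $1$-Lipschitz, with
$\delta/(1+\Delta+\delta)\le q(\delta)\le\delta$. Therefore
$\Psi(q_t)\asymp H$ and $\cR_t\asymp tH$, and errors of size $o(H)$ per step
are negligible.

Both directions use the fact that the norm of the estimate follows the trace
of $P_u$.

\begin{lemma}\label{lem:norm}
For every policy, $W=\sup_{u\le t}\big|\norm{\hth_u}-\sqrt{pQ_u}\big|$
satisfies $\E W^2\le10\,t^{3/4}$.
\end{lemma}
\begin{proof}
By It\^o's formula,
$X_u\equiv\norm{\hth_u}^2-\Tr P_u=2\int_0^u\<\hth_s,v(s)\>\d B_s$. Split
$[0,t]$ into at most $2\sqrt t$ intervals of length at most $\sqrt t$. On an
interval $I$ with left endpoint $s$, \eqref{eq:P} gives
\begin{align*}
\E\int_I\<\hth_s,v(u)\>^2\d u\le\E\norm{\hth_s}^2\le t\,,\qquad
\E\<\hth_u-\hth_s,v(u)\>^2\le\sqrt t\quad\text{for }u\in I\,.
\end{align*}
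Hence $\E\int_0^t\<\hth_u,v(u)\>^2\d u\le6t^{3/2}$. Doob's inequality gives
$\E\sup_uX_u^2\le96\,t^{3/2}$. Finally, $W^2\le\sup_u|X_u|$.
\end{proof}

\subsection{Upper bound on reward}

If $\log N\sim L$, then $\Psi(0)\sim\sqrt{2L}$ and both upper bounds follow from
\eqref{eq:trivial}. We may therefore assume that
\begin{align}\label{eq:alpha}
N=t\,,\qquad L/\log t\to\alpha\in(1,\infty]\,.
\end{align}
By Proposition \ref{prop:cloud} with $\eta=1/L$, with probability tending to
one the cloud satisfies Assumption \ref{assm:1} with
$\beta=\sqrt{2\log(ML)/p}$. In that case $\bbeta\sim\sqrt{2L/p}$.

The key lemma says that no predicted value is much above $\Psi$, and that few
are ever much above $\Phi$.

\begin{lemma}\label{lem:env}
Assume \eqref{eq:alpha}, and Assumption \ref{assm:1} with this $\beta$. For
every policy there are nonnegative random variables $E,E_1,\dots,E_M$ such
that, for all $i$ and all $u\le t$,
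\begin{align}
\mu_i(u)&\le\Psi(Q_u)+E\,,\label{eq:envA}\\
\mu_i(u)&\le\Phi(Q_u)+E+E_i\,.\label{eq:envB}
\end{align}
They satisfy $\E E=o(H)$ and $\sum_i\E E_i=o(t)$, uniformly over policies and
over such catalogues.
\end{lemma}

Fix $K$, and a cloud that also satisfies Proposition \ref{prop:trace}. Call a
step \emph{early} if its item has been played fewer than $K$ times before. Let
$n(\ell)$ be the number of early steps among the first $\ell$.

The other steps involve at most $t/K$ distinct items. Removing them changes
$S_\ell$ by a matrix of rank at most $t/K$. By interlacing, this changes
$\Tr P_\ell$ by at most $t/K$. Proposition \ref{prop:trace} therefore gives,
for large $p$ and on every sample path,
\begin{align*}
Q_\ell\le q_{n(\ell)}+\frac{2t}{Kp}\,.
\end{align*}
By \eqref{eq:mod}, replacing $Q_\ell$ by $q_{n(\ell)}$ in \eqref{eq:envA} or
\eqref{eq:envB} costs at most $2H/\sqrt K$.

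Use \eqref{eq:envB} at the early steps and \eqref{eq:envA} at the others. Each
item occurs in at most $K$ early steps, and $\Psi$ is nondecreasing. With
$n=n(t)$, we obtain
\begin{align*}
\sum_{\ell=1}^t\mu_{i(\ell)}(\ell-1)
\le\sum_{j=0}^{n-1}\Phi(q_j)+(t-n)\Psi(q_n)
+\frac{2tH}{\sqrt K}+tE+K\sum_iE_i\,.
\end{align*}
Whatever the random value of $n$, the first two terms add up to at most
$\cR_t$. Taking expectations,
\begin{align*}
R^*_t\le\cR_t+2tH/\sqrt K+o(tH)\,.
\end{align*}
In the same way, \eqref{eq:envA} gives $r^*_t\le\Psi(q_t)+2H/\sqrt K+o(H)$.
Since $K$ is arbitrary, both upper bounds follow.

\subsection{Lower bound on reward}\label{sec:lower2}

Let $n_*$ be a maximizer in \eqref{eq:cR}, or $n_*=t$ for the claim about
$r^*_t$. If $M<2t$, take instead $n_*=0$. This loses $O(1)$ per step, since
then $\Psi(0)\ge\sqrt{2L}-O(1)$. Set
\begin{align*}
m=\lceil\log N\rceil\,,\qquad
n=\min\big(n_*,\,t-1-\lceil N/m+m\rceil\big)\,,\qquad
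k=\lceil k_*/m^2\rceil\,,
\end{align*}
where $k_*$ is the maximizer in \eqref{eq:Psi} at $q_n$. For large $N$ we have
$k\le M/2$, $km=o(t)$ and $n+km<t$. Also $\log k=\log k_*+O(\log\log N)$.
Since $n_*-n=o(t)$, \eqref{eq:mod} shows that using $n$ in place of $n_*$ costs
$o(H)$ per step on average.

All estimates below are under the joint law of the cloud, $\theta$ and the
noise. An error that is $o(H)$ in $L^1$ remains so after taking its conditional
expectation given the cloud. Such estimates therefore prove the lower bounds in
probability.

\paragraph{Learning.} The items played in this phase are distinct. Lemma
\ref{lem:norm}, Proposition \ref{prop:trace} with $K=1$, and the bound
$Q_\ell\le t/p$ give
\begin{align}\label{eq:normL2}
\norm{\hth_\ell}/\sqrt p=\sqrt{q_\ell}+o\big(\sqrt{t/p}\big)
\quad\text{in }L^2\text{, uniformly in }\ell\le n\,.
\end{align}
Group $\ell$ is independent of $\he_{\ell-1}$. By Lemma \ref{lem:max} and
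$L=o(p)$, we have
$\sqrt p\,\<x_\ell,\he_{\ell-1}\>=\sqrt{2\log(M/t)}+o(\sqrt L)$ in $L^2$.
Multiplying the two estimates,
\begin{align*}
\<x_\ell,\hth_{\ell-1}\>=\Phi(q_{\ell-1})+o(H)\quad\text{in }L^1\,.
\end{align*}

\paragraph{Trying.} Let $w_1,\dots,w_k$ be the finalists. They are chosen at
time $n$, so a trial of $w_j$ earns the expectation of $\<w_j,\hth_n\>$. By the
same argument this variable is $O(H)$ in $L^1$. The $km$ trials thus contribute
$o(tH)$.

\paragraph{Committing.} Write $e=\he_n$, and let $\theta^\perp$ be the component
of $\theta$ orthogonal to $e$. Decompose $w_j=\xi_je+\zeta_j\omega_j$, with
$\zeta_j\ge0$ and $\omega_j$ a unit vector orthogonal to $e$. Given $\theta$
and the learning phase, the finalists are i.i.d. By rotational invariance,
$\omega_j$ is uniform and independent of $(\xi_j,\zeta_j)$.

Let $J$ maximize $\<\omega_j,\theta^\perp\>$. Then
\begin{align*}
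\<w_J,\theta\>=\xi_J\<e,\theta\>+\zeta_J\norm{\theta^\perp}Z\,,
\end{align*}
where $Z$ has the law of $Z_{p-1,k}$, and $\xi_J$ has the law of
$Z_{p+2,\lfloor M/2k\rfloor}$. By Lemma \ref{lem:max}, in $L^2$,
\begin{align*}
\sqrt p\,\xi_J=\sqrt{2\log(M/k_*)}+o(\sqrt L)\,,\qquad
\sqrt p\,Z=\sqrt{2\log k_*}+o\big(\sqrt{\log N}\big)\,.
\end{align*}

The posterior law of $\<e,\theta\>$ has mean $\norm{\hth_n}$ and variance at
most one. So \eqref{eq:normL2} gives
$\<e,\theta\>/\sqrt p=\sqrt{q_n}+o(\sqrt{t/p})$ in $L^2$. Since
$\norm\theta^2/p\to1$ in $L^1$, we also get
$\norm{\theta^\perp}/\sqrt p=\sqrt{1-q_n}+o(1)$ in $L^2$.

Finally, $\zeta_J\le1$ and $\zeta_J\to1$ in probability. Indeed $\xi_J\to0$,
and $\P(\min_i\norm{a_i}\le1-\eps)\le M(1-\eps)^p\to0$ for each fixed
$\eps>0$. Together these estimates give
\begin{align*}
\<w_J,\theta\>=\Psi(q_n)+o(H)\quad\text{in }L^1\,.
\end{align*}
The finalist that the policy selects has value at least $\<w_J,\theta\>$ minus
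twice the largest error of the $k$ averages. That error has mean at most
$\sqrt{2\Delta\log(2k)/m}=O(1)$. Adding the three phases proves the theorem for
$t=O(p)$.

\paragraph{Long horizons.} Let $t/p\to\infty$, fix $\delta$, and put
$t_0=\lceil\delta p\rceil$. By \eqref{eq:size}, both $\Psi(q_t)$ and $\cR_t/t$
lie between $(1-o(1))\sqrt{2q(\delta)L}$ and $\sqrt{2L}$. Run the policy that
attains $r^*_{t_0}$, and keep its last item until time $t$. By the case already
proved and \eqref{eq:trivial}, $r^*_t$ and $R^*_t/t$ lie in the same range with
probability tending to one. Now let $\delta\to\infty$.

\subsection{Proof of Lemma \ref{lem:env}}

Along a subsequence, one of two cases holds.

\paragraph{Case 1: $t/p\to0$ or $\alpha=\infty$.} Here Lemma \ref{lem:front} is
already sharp. In this case $\sqrt{Q_u\log t}=o(H)$ uniformly. Taking $k=t$ in
\eqref{eq:Psi}, we get
\begin{align*}
\sqrt{2Q_uL}\le\Phi(Q_u)+o(H)\,,\qquad
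\Phi(Q_u)+\sqrt{2\log t}\le\Psi(Q_u)+o(H)\,.
\end{align*}
Since $Q_u$ is nondecreasing, $\rho_u\le\sqrt{pQ_u}+W$. Hence
\begin{align*}
\mu_i(u)\le\bbeta\rho_u+\nu^*_i\le\Phi(Q_u)+o(H)+\bbeta W+\nu^*_i\,,
\end{align*}
and $\bbeta\,\E W=o(H)$ by Lemma \ref{lem:norm}. For large $p$, the constant of
Lemma \ref{lem:front} satisfies $D\le D'\equiv t(1+3H)^2$.

Put $E_i=(\nu^*_i-2-\sqrt H)_+$. Lemma \ref{lem:front} gives
$\sum_i\E E_i\le2D'e^{-H/2}=o(t)$, which proves \eqref{eq:envB}. Next take
$b=\sqrt{2\log D'}=\sqrt{2\log t}+o(H)$. The same lemma gives
$\E(\max_i\nu^*_i-2-b)_+\le2$, which proves \eqref{eq:envA}.

\paragraph{Case 2: $t\asymp p$ and $1<\alpha<\infty$.} Now the two terms of
$\Psi$ have the same order. We must use the fact that variance spent on
generalization is no longer available in the trials. The following lemma is the
first moment bound of the two level random energy model, in a form that holds
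for martingales with arbitrary dependence.

\begin{lemma}\label{lem:grem}
Let $X_1,\dots,X_M$ be continuous martingales on $[0,t]$ that start at zero and
have quadratic variation at most one. Let $\gamma>0$ and $1\le k<M$. Suppose
that, almost surely, at most $k$ of the quadratic variations reach $\gamma$.
Put $h=\sqrt{2\gamma\log(M/k)}$. Then for $0<\lambda\le h/\gamma$ and $b\ge0$,
\begin{align*}
\sum_i\E\big(\sup_uX_i(u)-h-b\big)_+
\le\frac{3k}{\lambda}\,e^{-\lambda b+\lambda^2(1-\gamma)_+/2}\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $\lambda_0=h/\gamma$. Let $T_i$ be the first time that the quadratic
variation of $X_i$ reaches $\gamma$, with $T_i=t$ if it never does. Put
$Y_i=X_i(T_i)-h$. By \eqref{eq:exp},
\begin{align*}
\E e^{\lambda_0Y_i}\le\frac kM\,,\qquad
\P\Big(\sup_{u\le T_i}X_i(u)\ge h+b\Big)\le\frac kM\,e^{-\lambda_0b}\,.
\end{align*}
If the level $h+b$ is first reached after $T_i$, then $T_i<t$, and the
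remaining quadratic variation is at most $(1-\gamma)_+$. By \eqref{eq:exp}
conditionally on $\cF_{T_i}$, this event has probability at most
\begin{align*}
e^{-\lambda b+\lambda^2(1-\gamma)_+/2}\;\E\big[\ind(T_i<t)e^{\lambda Y_i}\big]\,.
\end{align*}
Since $e^{\lambda y}\le1+e^{\lambda_0y}$ for all real $y$, these last
expectations add up to at most $2k$. Hence
\begin{align*}
\sum_i\P\big(\sup_uX_i(u)\ge h+b\big)\le3k\,e^{-\lambda b+\lambda^2(1-\gamma)_+/2}\,.
\end{align*}
Integrating in $b$ finishes the proof.
\end{proof}

In Case 2 we have $H\asymp\sqrt{\log p}$. Fix $\eps\in(0,1)$ and let
$k=\lceil p\log p\rceil$. Then $\log k\sim\log t$, and $k<M$ for large $p$.

We claim that, for large $p$ and at every time $u$, fewer than $k$ items have
$V_i(u)\ge Q_u+\eps$. Otherwise, apply Assumption \ref{assm:1} to $k$ such
items, with $P=P_u$ and $d=\lfloor pQ_u\rfloor+1$. This gives
\begin{align*}
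\sqrt{Q_u+\eps}\le\sqrt{(p+1)/k}+\sqrt{Q_u+1/p}+\beta\le\sqrt{Q_u}+o(1)\,,
\end{align*}
which is impossible since $Q_u\le1$.

Let $\gamma$ range over the finitely many multiples of $\eps$ in
$[2\eps,1+2\eps]$. For arguments above one we keep the formula for $\Phi$ and
put $\Psi=\sqrt{2L}$, so that \eqref{eq:mod} still holds. Let $T^\gamma$ be the
first time that $Q_u$ reaches $\gamma-\eps$, or $t$ if it never does. Put
\begin{align*}
\mu_i^\gamma=\sup_{u\le T^\gamma}\mu_i(u)\,.
\end{align*}
By the claim, Lemma \ref{lem:grem} applies to the martingales
$\mu_i(u\wedge T^\gamma)$. Its level is $h_\gamma=\Phi(\gamma)+o(H)$, and
$h_\gamma/\gamma\to\infty$.

First take $\lambda=1$ and $b=\sqrt H$. This gives
\begin{align}\label{eq:many}
\sum_i\E\big(\mu_i^\gamma-h_\gamma-\sqrt H\big)_+\le5k\,e^{-\sqrt H}=o(t)\,.
\end{align}

Next we show that
\begin{align}\label{eq:one}
\E\big(\max_i\mu_i^\gamma-\Psi(\gamma)\big)_+=o(H)\,.
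\end{align}
If $\gamma<1-1/\alpha$, take $\lambda=\sqrt{2\log k/(1-\gamma)}$ and
$b=\lambda(1-\gamma)$. The condition $\lambda\le h_\gamma/\gamma$ is equivalent
to $\gamma\le1-(\log k)/L$, which holds for large $p$. The bound of Lemma
\ref{lem:grem} is then $3/\lambda$, while $h_\gamma+b=\Psi(\gamma)+o(H)$ by
\eqref{eq:Psi2}. If $\gamma\ge1-1/\alpha$, then $\Psi(\gamma)=\sqrt{2L}-o(H)$,
and \eqref{eq:exp} gives $\sum_i\E(\mu_i^\gamma-\sqrt{2L})_+\le2$. So
\eqref{eq:one} holds for every $\gamma$.

Given $u\le t$, choose $\gamma$ with $Q_u+\eps<\gamma\le Q_u+2\eps$. Then
$u\le T^\gamma$, so $\mu_i(u)\le\mu_i^\gamma$. By \eqref{eq:mod}, replacing
$\gamma$ by $Q_u$ in $\Phi$ or $\Psi$ costs at most $2\sqrt{\eps L}$. Now sum
the positive parts in \eqref{eq:many} and \eqref{eq:one} over the values of
$\gamma$. We obtain \eqref{eq:envA} and \eqref{eq:envB} with
$\sum_i\E E_i=o(t)$ and $\E E\le2\sqrt{\eps L}+o(H)$. Since $\sqrt L=O(H)$,
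letting $\eps\to0$ slowly enough completes the proof.

\appendix

\section{Properties of the set of arms}\label{app:Arms}

We use the following concentration inequality. Let $F$ be a function of any
number of independent uniform points of the ball of $\reals^p$. If $F$ is
$1$-Lipschitz for the Euclidean norm on the product, then
\begin{align}\label{eq:conc}
\P(F\ge\E F+s)\le e^{-ps^2/2}\qquad\text{for }s\ge0\,.
\end{align}
This is the concentration bound for a compact manifold of Ricci curvature at
least $p$ \cite[Chapter 2]{Led01}, applied to a product of unit spheres of
$\reals^{p+2}$.

\subsection{Proof of Proposition \ref{prop:cloud}}

Fix $A$ with $|A|=k$, and let $X$ be the matrix with rows $a_i$, $i\in A$.
Write $a_i=\Pi G_i/\norm{G_i}$, where $G_i\sim\normal(0,\id_{p+2})$ and $\Pi$
keeps the first $p$ coordinates. The norms $\norm{G_i}$ are independent of $X$
and have mean at least $\sqrt p$. A $k\times p$ standard Gaussian matrix has
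expected operator norm at most $\sqrt k+\sqrt p$ \cite{DS01}. Jensen's
inequality therefore gives $\E\norm X_{\rm op}\le1+\sqrt{k/p}$.

The function
\begin{align*}
F_d(X)=\sup\big\{\norm{XP^{1/2}}_F:\ 0\preceq P\preceq\id_p,\ \Tr P\le d\big\}
\end{align*}
is $1$-Lipschitz, and is at most $\sqrt d\,\norm X_{\rm op}$. By
\eqref{eq:conc} with $s=\beta\sqrt k$, Assumption \ref{assm:1} fails for the
pair $(A,d)$ with probability at most $e^{-pk\beta^2/2}=(\eta/M)^k$. For $d>k$
it holds trivially. The total failure probability is at most
\begin{align*}
\sum_{k\ge1}k\,\frac{M^k}{k!}\Big(\frac\eta M\Big)^k=\eta e^\eta\le3\eta\,.
\end{align*}

\subsection{Proof of Proposition \ref{prop:trace}}

If $\Delta=0$, the trace is the rank of the selected items. The claim then holds
because the cloud is almost surely in general position.

Let $\Delta>0$. Fix $(n_i)$, and put $S=\sum_in_ia_ia_i^\sT$ and $F=\Tr P(S)$.
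Then $F=\sum_js_j^2/(\Delta+s_j^2)$, where the $s_j$ are the singular values of
the matrix with rows $\sqrt{n_i}\,a_i$, $n_i\ge1$. There are at most $t$ of
them, and each summand is $\Delta^{-1/2}$-Lipschitz in $s_j$. The vector of
singular values is $1$-Lipschitz in the Frobenius norm. So $F$ is
$\sqrt{Kt/\Delta}$-Lipschitz in the items, and \eqref{eq:conc} gives
\begin{align*}
\P(|F-\E F|>\eps t)\le2e^{-\eps^2\Delta pt/(2K)}\,,\qquad\E|F-\E F|=O(1)\,.
\end{align*}
There are at most $(M+1)^t=e^{o(pt)}$ choices of $(n_i)$. It therefore suffices
to prove the claim for $\E F$.

Let $y=\E F/p$ and $\Sigma^{(i)}=\id_p-P(S-n_ia_ia_i^\sT)$. The
Sherman--Morrison formula gives
\begin{align*}
F=\sum_i\frac{n_i\chi_i}{\Delta+n_i\chi_i}\,,\qquad
\chi_i=a_i^\sT\Sigma^{(i)}a_i\,.
\end{align*}
Given the other items, $\chi_i$ is $2$-Lipschitz in $a_i$ and has mean
$\Tr\Sigma^{(i)}/(p+2)$. By interlacing, $|\Tr\Sigma^{(i)}-(p-F)|\le1$. Hence
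$\E|\chi_i-(1-y)|=O(p^{-1/2})$, and
\begin{align*}
y=\frac1p\sum_i\frac{n_i(1-y)}{\Delta+n_i(1-y)}+O(tp^{-3/2})
\le\frac np\,\frac{1-y}{\Delta+1-y}+O(tp^{-3/2})\,.
\end{align*}
The last step is an equality if all $n_i\le1$. The function
$y\mapsto y-(n/p)(1-y)/(\Delta+1-y)$ vanishes at $q_n$ and has derivative at
least one on $[0,1]$. Thus $\E F\le pq_n+O(t/\sqrt p)$, with equality up to the
error term if all $n_i\le1$.

\subsection{Proof of Lemma \ref{lem:max}}

Write the points as $\omega_j=G_j/\norm{G_j}$, with $G_j\sim\normal(0,\id_d)$.
Then
\begin{align*}
\big|\sqrt d\,Z_{d,k}-\max_jG_{j1}\big|
\le\max_j|\omega_{j1}|\;\max_j\big|\norm{G_j}-\sqrt d\big|\,.
\end{align*}
The variables $\sqrt d\,\omega_{j1}$ and $\norm{G_j}-\sqrt d$ are sub-Gaussian
with absolute constants. So the right side has $L^2$ norm at most
$C\log(2k)/\sqrt d$. The maximum of $k$ independent standard normals has
variance at most one and mean $\sqrt{2\log k}+O(1)$. This proves the first
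claim.

The second claim follows from the first when $C\le\log k\le cd$. The other
cases follow from monotonicity in $k$, together with $\E Z_{d,1}=0$ and
$\E Z_{d,2}\ge\E|\omega_{11}|/2\ge c/\sqrt d$.

\end{document}
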